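# Instance-Optimal Adaptive and Accelerated Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The A2Grad method of Deng, Cheng and Lan combines Nesterov acceleration with diagonal scaling. Its noise term, like that of later diagonal methods, has order $R\sum_i\sigma_i/\sqrt K$. Here $K$ counts stochastic gradients, $\sigma_i$ is the noise level of coordinate $i$, and $R$ bounds all iterates.

We give an accelerated method that needs no bound on the iterates. Up to logarithms, its noise term is at most $\sum_i\sigma_i|x_i^*-x_{0,i}|/\sqrt K$. It also adapts to the shape of the near-optimal set, and attains the local minimax noise complexity of every smooth convex objective. On unconstrained problems, every partial derivative reaches its own noise level $\sigma_i/\sqrt K$, up to logarithms and a lower-order residual. The guarantees hold with high probability, given either variance bounds or, for unknown variances, a kurtosis bound. We show that the last guarantee is impossible without such information.

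## 1 Introduction

We study the problem
$$\min_{x\in\mathcal X}\ f(x):=\mathbb E[F(x,\xi)],\tag{1}$$
where $\mathcal X\subseteq\mathbb R^d$ is closed and convex. The function $f$ is convex, has an $L$-Lipschitz gradient with $L>0$, and attains its minimum $f^*$ at a point $x^*$. Each oracle call uses a fresh sample and returns an unbiased estimate $G(x,\xi)$ of $\nabla f(x)$. Coordinate $i$ of this estimate has variance at most $\sigma_i(x)^2\le\sigma_i^2$. The noise may depend on $x$, and its coordinates may be correlated arbitrarily.

Accelerated stochastic approximation [2] is worst-case optimal for (1) in Euclidean geometry. AdaGrad [3] exploits differences between coordinates. Deng, Cheng and Lan [1] combined the two in A2Grad, where momentum handles the smooth part of the error and diagonal scaling handles the noise. Their bound multiplies every $\sigma_i$ by one global radius. It does so even if coordinate $i$ starts at its optimal value, or if the objective determines that coordinate sharply.

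This paper removes the radius. In the summary below we suppress logarithmic factors and treat the kurtosis as a constant.

1. **A stronger convergence theorem.** Without bounded iterates or access to the true gradient, we obtain the high-probability rate
$$\frac{L\|x^*-x_0\|^2}{K^2}+\frac1{\sqrt K}\sum_i\sigma_i|x_i^*-x_{0,i}|.$$
2. **Optimality for each objective.** Let $D_\sigma(\varepsilon)$ be the diameter of the set of $\varepsilon$-optimal points in the seminorm $\sum_i\sigma_i|v_i|$. The noise part of our oracle complexity is $D_\sigma(\varepsilon)^2/\varepsilon^2$, although the method knows nothing about this set. We prove a matching local lower bound for every $f$, $\mathcal X$ and $\sigma$.
3. **A guarantee for each coordinate.** The output nearly coincides with an exact minimizer of $f$ plus a linear term. The $i$-th coefficient of that term is at most $\sigma_i/\sqrt K$, apart from a residual vector of norm $K^{-5/4}$.

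Section 2 reviews earlier guarantees. Section 3 presents the basic method and its convergence theorem. Section 4 adds an outer loop and states the main result and the lower bounds. Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_\lambda=\sum_i\lambda_i|v_i|$ for $\lambda\in\mathbb R^d_+$. The $i$-th coordinate of $s_k$ is $s_{k,i}$, and $s_{1:k,i}=(s_{1,i},\dots,s_{k,i})$. The Bregman divergence of $\phi$ is $D_\phi(y,x)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. The symbol $\tilde O$ hides logarithmic factors.

## 2 Stochastic gradient descent with diagonal scaling

The main theorem of [1], specialized to diagonal scaling and tuned optimally, gives
$$\mathbb E f(\bar x_{K+1})-f^*=O\Big(\frac{L\|x^*-x_0\|^2}{K^2}+\frac{R\sum_i\sigma_i}{\sqrt K}\Big).\tag{2}$$
It assumes $\|x_k-x^*\|_\infty\le R$ for all $k$, and its stepsizes use the exact errors $G-\nabla f$.

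Later work made adaptive acceleration implementable and removed the need to know $L$, with scalar stepsizes [4] and with diagonal or matrix scaling [5, 6, 7]. The recent diagonal guarantee of Kovalev [7] retains the noise term of (2), whose order is minimax over a box [8]. The methods of [9, 10, 11] dispense with a known radius, but measure distance and noise in the Euclidean norm. Their benchmark noise term is
$$\|\sigma\|\,\|x^*-x_0\|/\sqrt K.\tag{3}$$

Three other lines of work are close to ours.

- Coordinatewise online learners adapt to the comparator and to curvature [12, 13]. They are not accelerated, and their bounds involve whole gradients rather than noise alone.
- Multistage methods exploit growth of $f$, measured in one fixed norm [14, 15, 16]. Zhu, Chatterjee, Duchi and Lafferty [17] introduced a local minimax complexity for individual convex functions and nearly attained it in dimension one.
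- Recursive regularization [18, 19] makes the Euclidean norm of the gradient nearly as small as $\|\sigma\|/\sqrt K$. In that guarantee, a single noisy coordinate sets the accuracy of all the others.

This leaves a question: *can an accelerated method charge each coordinate only for the uncertainty that its own noise creates on the objective at hand?*

## 3 Adaptive ASGD without bounded iterates

As in [1], the constant $L$ is known. In place of the exact gradient errors, we assume one of the following.

- **(V)** The variance bounds $\sigma_i(x)$ are known. No higher moment is required, and we set $\kappa=1$.
- **(K)** The $\sigma_i(x)$ are the true standard deviations and are unknown. For a known integer $\kappa\ge1$, we have $\mathbb E(G_i(x,\xi)-\partial_if(x))^4\le\kappa\,\sigma_i(x)^4$ for all $x$ and $i$.

For example, Gaussian noise with any unknown, state-dependent covariance satisfies (K) with $\kappa=3$.

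Fix an integer $\ell\ge1$ and put $b=256\kappa\ell$. A *pilot* at $x$ draws $b$ stochastic gradients and returns two vectors $m$ and $s$. The entry $m_i$ is a median of coordinate $i$ of the first $8\ell$ samples. Under (V), $s_i=\sigma_i(x)$. Under (K), we split the samples into $8\ell$ groups of $16\kappa$ pairs $(G,G')$, average $(G_i-G_i')^2$ within each group, and let $s_i^2$ be a median of these averages.

The proximal function is assembled from Huber functions:
$$\eta(t)=\begin{cases}t^2/2,&|t|\le2,\\2|t|-2,&|t|>2,\end{cases}\qquad H_{\tau,w}(t)=w\,\eta(\tau t/w).$$
Near zero, $H_{\tau,w}$ acts as a diagonal scaling. Its slope never exceeds $2\tau$, so its cost at a distant point is only linear. Algorithm 1 also accepts a known convex penalty $\chi$, which Section 4 will use.

> **Algorithm 1: one accelerated run**
>
> **Input:** $c\in\mathcal X$, a convex $\chi:\mathbb R^d\to[0,\infty)$, integers $N,\ell\ge1$, and $\varepsilon_0>0$.
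>
> Put $A_k=k(k+1)/2$, $\alpha_k=2/(k+1)$ and $w_\circ=10A_N\varepsilon_0/(dN)$. Initialize $z_0=\bar x_0=c$, $\phi_0=0$, $h_{0,i}=0$ and $w_{0,i}=w_\circ$.
>
> For $k=1,\dots,N$:
>
> 1. Set $\underline x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kz_{k-1}$. Run a pilot there to get $m_k$ and $s_k$.
> 2. Let $h_{k,i}$ be the least element of $\{0\}\cup\{2^j:j\in\mathbb Z\}$ that is at least $\|s_{1:k,i}\|$. Set $\tau_{k,i}=22Nh_{k,i}/\sqrt\kappa$.
> 3. Draw $b$ new stochastic gradients at $\underline x_k$. Clip coordinate $i$ of each to the interval with center $m_{k,i}$ and radius $16\sqrt\kappa\,h_{k,i}$. Let $G_k$ be their average.
> 4. For each $i$, apply the first case that holds.
>    - *Reset:* if $h_{k,i}>h_{k-1,i}$, set $w_{k,i}=w_\circ$.
>    - *Escape:* if $\tau_{k,i}|z_{k-1,i}-c_i|>w_{k-1,i}$, set $w_{k,i}=2w_{k-1,i}$.
>    - *Quiet:* otherwise, set $w_{k,i}=w_{k-1,i}$.
> 5. Update
> $$\phi_k(x)=\phi_{k-1}(x)+\sum_{i\text{ not quiet}}H_{\tau_{k,i},w_{k,i}}(x_i-c_i),$$
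> $$z_k=\arg\min_{x\in\mathcal X}\Big\{\sum_{t\le k}t\langle G_t,x\rangle+A_k\chi(x)+L\|x-c\|^2+\phi_k(x)\Big\},$$
> $$\bar x_k=(1-\alpha_k)\bar x_{k-1}+\alpha_kz_k.$$
>
> **Output:** $\bar x_N$ and the weights $\Lambda_i=\frac3{A_N}\sum_{k:\ i\text{ not quiet at }k}\tau_{k,i}$.

**Theorem 1.** *Assume (V) or (K). Let $\Phi=f+\chi$ and $\Gamma=\Phi(c)-\inf_{\mathcal X}\Phi$. Algorithm 1 makes $512\kappa\ell N$ oracle calls. With probability at least $1-4dNe^{-\ell}$,*
$$\Phi(\bar x_N)\le\Phi(u)+\frac{2L\|u-c\|^2}{N(N+1)}+\|u-c\|_\Lambda+\varepsilon_0\qquad\text{for all }u\in\mathcal X,\tag{4}$$
*and, for every $i$,*
$$\Lambda_i\le1056\,\log_2\!\big(4dN(1+\Gamma/\varepsilon_0)\big)\,\frac{\big(\sum_{k\le N}\sigma_i(\underline x_k)^2\big)^{1/2}}{\sqrt\kappa\,N}.\tag{5}$$

As in [1], the smooth and stochastic errors are separated, and the latter depends only on the noise along the trajectory. The radius $R$ has been replaced by $|u_i-c_i|$ in coordinate $i$. Moreover, (4) holds for all $u$ at once, and the algorithm computes its penalty terms. Section 4 relies on both facts. If $\mathcal X$ is a box or $\mathbb R^d$ and $\chi$ is separable, step 5 splits into $d$ scalar problems.

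Several ingredients come from earlier work. The iteration is accelerated dual averaging [2, 20]. Truncation around a preliminary gradient estimate appears in [21]. Zhang and Cutkosky [22] used Huber-type penalties to cancel martingale terms in unconstrained online learning. Summation by parts against a growing radius was used in [23].

## 4 Restart and anchoring schemes

The outer loop has two phases. The first restarts Algorithm 1 from its own output. In the second, a fair coin decides after each run whether to *move* to the new point or to *anchor* the objective at the old point with the penalty in (4).

The method takes a budget $K$, a failure probability $p\in(0,1)$, a bound $\Delta\ge f(x_0)-f^*$ and a tolerance $\varepsilon\in(0,\Delta]$. Set
$$\ell=\Big\lceil\log_2\frac{16dK^2\Delta}{p\varepsilon}\Big\rceil,\qquad\varepsilon_0=2^{-\ell}\Delta,\qquad N=\Big\lfloor\frac K{1024\kappa\ell^2}\Big\rfloor,\qquad\mu=\frac L{A_N}.$$
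We assume $N\ge1$. A very crude $\Delta$ or a very small $\varepsilon$ costs only logarithmic factors.

> **Algorithm 2: restart, then move or anchor**
>
> Set $c=x_0$ and $\chi=0$. For $j=1,\dots,2\ell$:
>
> 1. Run Algorithm 1 from $(c,\chi)$ to obtain $(x^+,\Lambda)$. Then toss a fair coin.
> 2. If $j\le\ell$ or the coin shows heads, replace $c$ by $x^+$.
> 3. Otherwise keep $c$ and add $\mu\|\cdot-c\|^2+\|\cdot-c\|_\Lambda$ to $\chi$.
>
> **Output:** $\hat x=c$.

To state the result, define
$$\lambda_i=\frac{2112\,\ell\,\sigma_i}{\sqrt{\kappa N}},\qquad\psi(v)=\mu\|v\|^2+\|v\|_\lambda.$$
Then
$$\psi(v)=O\Big(\kappa^2\ell^4\,\frac{L\|v\|^2}{K^2}+\ell^2\,\frac{\sum_i\sigma_i|v_i|}{\sqrt K}\Big).$$
With $S=\{x\in\mathcal X:f(x)\le f(x_0)+\varepsilon\}$, put
$$\omega_0=\inf_{u\in\mathcal X}\{f(u)-f^*+\psi(u-x_0)\},\qquad\omega_*=\sup_{x\in S}\{2\psi(x-x^*)-(f(x)-f^*)\}.$$

**Theorem 2.** *Assume (V) or (K), and let $E=\varepsilon+\min\{\omega_0,\omega_*\}$. Algorithm 2 makes at most $K$ oracle calls. With probability at least $1-p$, both of the following hold.*

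*(i) $f(\hat x)-f^*\le E$.*

*(ii) Some point within distance $\sqrt{\varepsilon/L}\,/K$ of $\hat x$ exactly minimizes $f(x)+\langle\theta+r,x\rangle$ over $\mathcal X$, where*
$$|\theta_i|\le\ell\lambda_i=O\Big(\frac{\ell^3\sigma_i}{\sqrt K}\Big)\ \text{ for every }i,\qquad\|r\|\le4\sqrt{\ell\mu E}=\tilde O\Big(\frac{\kappa\sqrt{LE}}K\Big).$$
*If $\mathcal X=\mathbb R^d$, then $\nabla f(\hat x)$ is within Euclidean distance $5\sqrt{\ell\mu E}$ of the box $\prod_i[-\ell\lambda_i,\ell\lambda_i]$.*

Taking $u=x^*$ in $\omega_0$ gives the rate announced in Section 1. The quantity $\omega_*$ can be much smaller, because the growth of $f$ is subtracted from the penalty. For a fixed problem and $\varepsilon=\Delta/K^2$, the residual in (ii) is $\tilde O(K^{-5/4})$.

Accumulating penalties to obtain stationarity is the idea of recursive regularization [18, 19]. There the penalty is fixed before each run, whereas here its weights are known only afterwards. The coin resolves this difficulty. If a run gains $P$ on a gap $\Gamma$, moving leaves the gap $\Gamma-P$, while anchoring leaves at most $P+\varepsilon_0$. The expected gap is therefore essentially halved, and $P$ never has to be estimated.

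### Optimality for each objective

Let $S_\varepsilon=\{x\in\mathcal X:f(x)\le f^*+\varepsilon\}$, and define
$$D_\sigma(\varepsilon)=\sup_{x,y\in S_\varepsilon}\|x-y\|_\sigma,\qquad Q(\varepsilon)=\sup_{x\in S}\frac{L\|x-x^*\|^2}{\max\{f(x)-f^*,\varepsilon\}}.$$
The condition number $Q(\varepsilon)$ is at most $L\operatorname{diam}(\mathcal X)^2/\varepsilon$. It is at most $2L/\nu$ when $f$ is $\nu$-strongly convex.

**Corollary 1.** *There is a universal constant $C$ such that $f(\hat x)-f^*\le2\varepsilon$ with probability at least $1-p$ whenever*
$$K\ge C\kappa\ell^2\big(1+\sqrt{Q(\varepsilon)}\big)+C\ell^4\,\frac{D_\sigma(\varepsilon)^2}{\varepsilon^2}.$$

No lower bound can hold for $f$ alone, since a method could simply output $x^*$. In the spirit of [17], we ask the method to succeed on small linear perturbations of $f$ as well.

**Theorem 3.** *Fix any $f$, $\mathcal X$, $\sigma$ and $\varepsilon>0$, and let $K<D_\sigma(\varepsilon)^2/(144\varepsilon^2)$. There are a vector $\theta$ with $|\theta_i|=\sigma_i/(2\sqrt K)$ and an additive Gaussian noise with coordinate variances $\sigma_i^2$ for which the following holds. Every method with $K$ oracle calls has error greater than $2\varepsilon$, with probability at least $0.3$, on one of the two objectives $f_\pm=f\pm\langle\theta,\cdot\rangle$.*

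*If $\mathcal X=\mathbb R^d$, such a pair also exists for every $K$ with the following property. For each method and each $i$, one of the two objectives has $|\partial_if_\pm(\hat x)|\ge\sigma_i/(2\sqrt K)$ with probability at least $0.3$.*

The noise term of Corollary 1 is stable under these perturbations. If $K\ge16D_\sigma(\varepsilon)^2/\varepsilon^2$ and $|\theta_i|\le\sigma_i/\sqrt K$, then (10) in the Appendix shows that all $\varepsilon/2$-optimal points of $f+\langle\theta,\cdot\rangle$ lie in $S_\varepsilon$. Thus, when the noise is specified by its coordinate variances, $D_\sigma(\varepsilon)^2/\varepsilon^2$ is the local minimax noise complexity up to logarithms.

### The need for information about the noise

On $\mathbb R^d$, Theorem 2(ii) bounds the gradient on the noiseless coordinates by $\tilde O(\kappa\sqrt{L\Delta}/K)$. When the variances are unknown, $\kappa$ cannot be dropped from this bound or replaced by a smaller power. The proof hides information in rare events, as lower bounds for parameter-free optimization do [24].

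**Theorem 4.** *For every $K$ there is a dimension $d=O(K)$ with the following property. Take any randomized method that makes $K$ oracle calls and is not told the variances. There is a convex $f$ on $\mathbb R^d$ with $L\le26$ and $f(0)-f^*\le1$, and an unbiased oracle with bounded noise, such that:*

- *the oracle satisfies (K) with $\kappa=10K$ and is exact on a set $I$ of coordinates;*
- *the output satisfies $\|\nabla_If(\hat x)\|\ge1/5$ with probability at least $0.4$.*

**Remark.** Our bounds contain logarithms that (2) does not. However, $\omega_0\le f(x_0)-f^*$, so $f(\hat x)\le f(x_0)+\varepsilon$ with probability at least $1-p$. One may therefore spend half the budget on any earlier method and start Algorithm 2 from its output. On a compact set, with $\Delta\ge\max_{\mathcal X}f-f^*$, this preserves that method's expected error bound up to the additive term $\varepsilon+p\Delta$.

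## 5 Examples

We compare guarantees analytically and report no experiments. Throughout, $\kappa$ is constant and $\varepsilon$ is negligible.

**Sparse displacement.** Let all $\sigma_i=1$, and let $x^*-x_0$ be a coordinate unit vector. The noise terms (2) and (3) have order at least $d/\sqrt K$ and $\sqrt{d/K}$. Ours is $\tilde O(1/\sqrt K)$.

**Uneven curvature.** The next result needs neither separability of $f$ nor knowledge of the curvatures.

**Corollary 2.** *Suppose that $|x_i-x_i^*|\le R_i$ and $f(x)-f^*\ge\frac12\sum_i\nu_i(x_i-x_i^*)^2$ on $S$, where $\nu_i\ge0$. With probability at least $1-p$,*
$$f(\hat x)-f^*\le\varepsilon+\tilde O\Big(\frac{\kappa^2L}{K^2}\sum_{i:\,\nu_i<8\mu}R_i^2+\sum_i\min\Big\{\frac{\sigma_i^2}{\nu_iK},\frac{\sigma_iR_i}{\sqrt K}\Big\}\Big).$$
*When $\nu_i=0$, the minimum means its second entry.*

For instance, take one noisy curved coordinate and one noiseless coordinate with no curvature. Corollary 2 gives $\tilde O(1/K)$, while (2) and (3) give $K^{-1/2}$. If all $\nu_i$ are positive, our noise term is $\tilde O(\sum_i\sigma_i^2/(\nu_iK))$. The tuned Euclidean multistage bound [14] has $\min_j\nu_j$ in every denominator.

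**Noiseless coordinates.** Suppose $\mathcal X=\mathbb R^d$ and some coordinates are noiseless. Their partial derivatives are $\tilde O(K^{-5/4})$, however they are coupled to the noisy ones. The Euclidean guarantee of [19] gives $\tilde O(K^{-1/2})$.

## 6 Conclusion

The global radius in the A2Grad bound can be replaced, coordinate by coordinate, by the distance to the solution or by the extent of the near-optimal set. The resulting noise complexity is locally optimal for every objective, up to logarithms, and is compatible with acceleration.

We have not optimized the powers of $\ell$, and our method uses $L$. The optimality claim concerns the noise term under the worst correlation between coordinates. Finer bounds may hold for a particular covariance.

## Appendix

### Proof of Theorems

We use Bernstein's inequality in Euclidean space, which follows from [25, Theorem 3.4]. Suppose a martingale starts at zero, its increments have norm at most $a$, and their conditional second moments sum to at most $V$. Then, with probability at least $1-2e^{-\ell}$, its norm never exceeds $\sqrt{2V\ell}+\frac23a\ell$.

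For Algorithm 1, write $\delta_k=G_k-\nabla f(\underline x_k)$ and translate so that $c=0$. An *epoch* of coordinate $i$ is a maximal interval of steps on which $h_{k,i}$ has the same positive value. Each epoch begins with its only reset, and each coordinate has at most $N$ epochs.

Within an epoch we drop the index $i$ and write $h$ and $\tau$ for the constant values of $h_{k,i}$ and $\tau_{k,i}$. Put $\zeta_k=k\delta_k/\tau$. Put $y_k=\tau z_{k-1}/w_k$ on quiet steps and $y_k=0$ on other steps, so that $|y_k|\le1$.

**Lemma 1.** *With probability at least $1-4dNe^{-\ell}$, the following hold. For all $k$ and $i$, we have $s_{k,i}\le2\sigma_i(\underline x_k)$, and $\delta_{k,i}=0$ whenever $h_{k,i}=0$. On every initial segment of every epoch,*
$$\sum\zeta_k^2\le\frac1{2500},\qquad\Big|\sum\zeta_ky_k\Big|\le\frac1{50},\qquad\Big|\sum\zeta_k\Big|\le\frac1{50}.\tag{6}$$

*Proof.* Call a pilot at $x$ *valid* for coordinate $i$ if
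$$|m_i-\partial_if(x)|\le2\sigma_i(x)\quad\text{and}\quad\sigma_i(x)\le s_i\le2\sigma_i(x).$$
By Chebyshev's inequality, one sample is more than $2\sigma_i(x)$ from its mean with probability at most $1/4$. Under (K), the variable $(G_i-G_i')^2$ has mean $2\sigma_i(x)^2$ and variance at most $4\kappa\sigma_i(x)^4$. A group average therefore leaves $[\sigma_i(x)^2,3\sigma_i(x)^2]$ with probability at most $1/4$.

By Hoeffding's inequality, each median of $8\ell$ values fails with probability at most $e^{-\ell}$. So all pilots are valid except with probability $2dNe^{-\ell}$. If a pilot is valid and $h_{k,i}=0$, then $\sigma_i(\underline x_k)=0$ and $G_{k,i}=m_{k,i}=\partial_if(\underline x_k)$.

Now fix $i$ and $j\le N$. If step $k$ lies in the $j$-th epoch of coordinate $i$ and its pilot is valid for $i$, set
$$v_k=\frac k\tau\,(e_k,y_k,1)\in\mathbb R^{N+2},$$
where $e_k$ is the $k$-th unit vector of $\mathbb R^N$. Otherwise set $v_k=0$. This vector is determined before the samples of step 3 are drawn. With the clipping radius $\Xi=16\sqrt\kappa\,h$, we have
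$$\|v_k\|\le\frac{\sqrt{3\kappa}}{22h}\le\frac\Xi{200h^2},\qquad b=\frac{\ell\,\Xi^2}{h^2},\qquad\sum_{k\text{ in the epoch}}s_k^2\le h^2.$$

Let $Y$ be one clipped sample at a step with $v_k\ne0$, and condition on the past. Then $Y$ lies in an interval of length $2\Xi$. Its variance is at most $s_k^2$, because clipping is 1-Lipschitz. Since $(|t|-\Xi)_+\le t^2/(4\Xi)$, its bias is at most
$$\frac{\mathbb E(G_i-m_{k,i})^2}{4\Xi}\le\frac{5s_k^2}{4\Xi}.$$

Reveal the samples one at a time. The martingale with increments $v_k(Y-\mathbb EY)/b$ satisfies Bernstein's inequality with $a=1/(100\ell)$ and $V=1/(200^2\ell)$. The biases contribute at most $1.25/200$ in total norm. Hence, except with probability $2e^{-\ell}$,
$$\max_n\Big\|\sum_{k\le n}v_k\delta_{k,i}\Big\|\le\frac{\sqrt2+4/3+5/4}{200}<\frac1{50}.$$
When all pilots are valid, the three blocks of this vector give (6). A union bound over $i$ and $j$ completes the proof. ∎

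Write $\phi_k(x)=\sum_i\phi_{k,i}(x_i)$ and define
$$T_{k,i}=-k\delta_{k,i}z_{k,i}-D_{\phi_{k-1,i}}(z_{k-1,i},z_{k,i})-(\phi_{k,i}-\phi_{k-1,i})(z_{k,i}).$$

**Lemma 2.** *Suppose (6) holds on an epoch, and let $W$ be the last value of $w_k$ in it. Then the sum of $T_k$ over the epoch is at most $w_\circ/10-W/20$.*

*Proof.* We use two elementary facts:
$$gt-\eta(t)\le g^2/2\quad(|g|\le2),\qquad\eta(t/2)\ge\eta(t)/4.$$
Also, with $t=\tau z_k/w$ and $g=\eta'(\tau z_{k-1}/w)$,
$$D_{H_{\tau,w}}(z_{k-1},z_k)=w\,[\eta(t)-gt+g^2/2].\tag{7}$$
At a quiet or escape step, $H_{\tau,w_{k-1}}$ is one of the convex summands of $\phi_{k-1,i}$. Its Bregman divergence is thus a lower bound for that of $\phi_{k-1,i}$.

*Quiet steps.* Apply (7) with $w=w_k$, so that $g=y_k$. Since $|y_k-\zeta_k|\le2$,
$$T_k\le w_k\big[(y_k-\zeta_k)t-\eta(t)-y_k^2/2\big]\le w_k\big(\zeta_k^2/2-\zeta_ky_k\big).$$

*Reset and escape steps.* Half of the new Huber function absorbs the noise. With $t=\tau z_k/w_k$,
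$$-k\delta_kz_k-\tfrac12H_{\tau,w_k}(z_k)=\tfrac12w_k[-2\zeta_kt-\eta(t)]\le w_k\zeta_k^2.$$
Thus $T_k\le w_k\zeta_k^2$ at the reset.

At an escape, the other half yields a gain. Let $w=w_{k-1}=w_k/2$, and take $t$ and $g$ as in (7). Then $1\le|g|\le2$ and $H_{\tau,2w}\ge\frac12H_{\tau,w}$, so
$$\tfrac12H_{\tau,2w}(z_k)+D_{H_{\tau,w}}(z_{k-1},z_k)\ge w\big[\tfrac54\eta(t)-gt+\tfrac12g^2\big]\ge\frac{wg^2}{10}\ge\frac{w_k-w_{k-1}}{10}.$$

Summing the three cases gives
$$\sum T_k\le W\sum\zeta_k^2-\sum w_k\zeta_ky_k-\frac{W-w_\circ}{10}.$$
The sequence $w_k$ is nondecreasing within the epoch. Summation by parts and (6) therefore give $|\sum w_k\zeta_ky_k|\le2W/50$. The claim follows from $\frac1{2500}+\frac2{50}-\frac1{10}<-\frac1{20}$. ∎

**Proof of Theorem 1.** Let $M_k(x)=f(\underline x_k)+\langle\nabla f(\underline x_k),x-\underline x_k\rangle+\chi(x)$. This function is convex and at most $\Phi$ on $\mathcal X$. We have $\bar x_k-\underline x_k=\alpha_k(z_k-z_{k-1})$, $A_k\alpha_k=k$ and $A_k\alpha_k^2\le2$. Smoothness then gives
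$$A_k\Phi(\bar x_k)\le A_{k-1}\Phi(\bar x_{k-1})+kM_k(z_k)+L\|z_k-z_{k-1}\|^2.\tag{8}$$

For every $k\ge0$, the point $z_k$ minimizes
$$\Psi_k(x)=\sum_{t\le k}t\,[M_t(x)+\langle\delta_t,x\rangle]+L\|x\|^2+\phi_k(x)$$
over $\mathcal X$, and $\Psi_0(z_0)=0$. Optimality of $z_{k-1}$ implies
$$\Psi_{k-1}(z_k)\ge\Psi_{k-1}(z_{k-1})+L\|z_k-z_{k-1}\|^2+D_{\phi_{k-1}}(z_{k-1},z_k).$$
Adding $(\Psi_k-\Psi_{k-1})(z_k)$ to both sides yields
$$kM_k(z_k)+L\|z_k-z_{k-1}\|^2\le\Psi_k(z_k)-\Psi_{k-1}(z_{k-1})+\sum_iT_{k,i}.$$
Insert this in (8), sum over $k$, and use $\Psi_N(z_N)\le\Psi_N(u)$. For every $u\in\mathcal X$,
$$A_N[\Phi(\bar x_N)-\Phi(u)]\le L\|u\|^2+\phi_N(u)+\sum_kk\langle\delta_k,u\rangle+\sum_{k,i}T_{k,i}.$$

Work on the event of Lemma 1. Steps before a coordinate's first epoch contribute nothing. Each Huber summand is at most $2\tau|u_i|$. By (6), each epoch contributes at most $\tau|u_i|/50$ to $\sum_kk\langle\delta_k,u\rangle$, and each epoch contains a reset. The second and third terms on the right therefore total at most $A_N\|u\|_\Lambda$.

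There are at most $dN$ epochs, and $dNw_\circ/10=A_N\varepsilon_0$. Lemma 2 now gives
$$A_N[\Phi(\bar x_N)-\Phi(u)]\le L\|u\|^2+A_N\|u\|_\Lambda+A_N\varepsilon_0-\frac1{20}\sum_{\text{epochs}}W.\tag{9}$$
This proves (4).

Taking $u=0$ in (9) shows that $W\le20A_N(\Gamma+\varepsilon_0)$ in every epoch. The number of non-quiet steps in an epoch is thus
$$1+\log_2(W/w_\circ)\le\log_2\big(4dN(1+\Gamma/\varepsilon_0)\big).$$
The value of $\tau$ at least doubles between successive epochs of a coordinate, so these values sum to at most $2\tau_{N,i}$. Finally,
$$h_{N,i}\le2\|s_{1:N,i}\|\le4\Big(\sum_k\sigma_i(\underline x_k)^2\Big)^{1/2},\qquad\frac3{A_N}\le\frac6{N^2}.$$
These estimates give (5), with constant $6\cdot2\cdot22\cdot4=1056$. ∎

**Proof of Theorem 2.** The number of calls is $2\ell\cdot512\kappa\ell N\le K$. Let $c_j$ and $\Phi_j=f+\chi_j$ be the point and objective after round $j$, and put $\Gamma_j=\Phi_j(c_j)-\inf_{\mathcal X}\Phi_j$.

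Let $\mathcal E_j$ be the event that (4) and (5) hold in the first $j$ runs. Applying Theorem 1 conditionally to each run gives
$$\Pr(\mathcal E_{2\ell}^c)\le8d\ell Ne^{-\ell}\le p/2.$$
The parameter choices also ensure
$$(2\ell+3)\varepsilon_0\le\varepsilon\le\Delta,\qquad\varepsilon_0\le\frac{p\varepsilon}{16K^2},\qquad8dN\le2^\ell.$$

*Size of the weights.* By (4) with $u=c_{j-1}$, a move raises the current value by at most $\varepsilon_0$. Anchoring leaves it unchanged. Thus $\Phi_j(c_j)\le\Phi_{j-1}(c_{j-1})+\varepsilon_0$ on $\mathcal E_j$. Since $\Phi_j\ge f$, it follows that $\Gamma_j+\varepsilon_0\le2\Delta$. The logarithm in (5) is then at most $\log_2(8dN2^\ell)\le2\ell$. Hence $\Lambda_i\le\lambda_i$ in every run on $\mathcal E_{2\ell}$.

*Part (i).* Work on $\mathcal E_{2\ell}$. The first run gives $f(c_1)-f^*\le\omega_0+\varepsilon_0$. For $j\le\ell$ we have $\Phi_j=f$ and $c_{j-1}\in S$. Taking $u=x^*$ in (4) and using the definition of $\omega_*$,
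$$\Gamma_j\le\psi(c_{j-1}-x^*)+\varepsilon_0\le\tfrac12(\Gamma_{j-1}+\omega_*)+\varepsilon_0.$$
Since $\omega_*\ge0$ and $2^{-\ell}\Gamma_0\le\varepsilon_0$, this gives $\Gamma_\ell\le\omega_*+3\varepsilon_0$. Each later round adds at most $\varepsilon_0$ to the value. Consequently
$$f(\hat x)-f^*\le\Phi_{2\ell}(\hat x)-f^*\le E.$$

*Part (ii).* Consider a round $j>\ell$ on $\mathcal E_j$, and write $\Phi=\Phi_{j-1}$ and $c=c_{j-1}$. Heads gives $\Gamma_j=\Phi(x^+)-\inf_{\mathcal X}\Phi$. By (4), tails gives
$$\Gamma_j=\Phi(c)-\inf_{u\in\mathcal X}\big\{\Phi(u)+\mu\|u-c\|^2+\|u-c\|_\Lambda\big\}\le\Phi(c)-\Phi(x^+)+\varepsilon_0.$$
The two outcomes sum to at most $\Gamma_{j-1}+\varepsilon_0$. The coin is independent of everything before it, including $\mathcal E_j$, so
$$\mathbb E[\Gamma_j\mathbf 1_{\mathcal E_j}]\le\tfrac12\mathbb E[\Gamma_{j-1}\mathbf 1_{\mathcal E_{j-1}}]+\tfrac12\varepsilon_0.$$
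Starting from $\Gamma_\ell\le2\Delta$ on $\mathcal E_\ell$, we obtain $\mathbb E[\Gamma_{2\ell}\mathbf 1_{\mathcal E_{2\ell}}]\le3\varepsilon_0$. By Markov's inequality, with probability at least $1-p$, both $\mathcal E_{2\ell}$ and $\Gamma_{2\ell}\le\varepsilon/K^2$ hold.

On this event, let $\tilde x$ minimize $\Phi_{2\ell}(x)+L\|x-\hat x\|^2$ over $\mathcal X$. Comparison with $\hat x$ gives
$$L\|\tilde x-\hat x\|^2\le\varepsilon/K^2,\qquad\chi_{2\ell}(\tilde x)\le\Phi_{2\ell}(\hat x)-f^*\le E.$$
Let $a_1,\dots,a_n$ be the anchor points, where $n\le\ell$. By the subdifferential sum rule, $\tilde x$ minimizes $f+\langle\theta+r,\cdot\rangle$ over $\mathcal X$. Here $\theta$ is a sum of $n$ subgradients of weighted $\ell_1$ penalties, and
$$r=2\mu\sum_{t\le n}(\tilde x-a_t)+2L(\tilde x-\hat x).$$
Hence $|\theta_i|\le\ell\lambda_i$. Since $\mu\sum_t\|\tilde x-a_t\|^2\le\chi_{2\ell}(\tilde x)\le E$, Cauchy–Schwarz gives
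$$\|r\|\le2\sqrt{\ell\mu E}+2\sqrt{L\varepsilon}/K\le4\sqrt{\ell\mu E}.$$
The last step uses $L/K^2\le\mu$ and $\varepsilon\le E$.

If $\mathcal X=\mathbb R^d$, then $\nabla f(\tilde x)=-\theta-r$. The final claim follows from $\|\nabla f(\hat x)-\nabla f(\tilde x)\|\le\sqrt{L\varepsilon}/K\le\sqrt{\ell\mu E}$. ∎

**Proof of Theorem 3.** Choose $x',x''\in S_\varepsilon$ with $\|x''-x'\|_\sigma>12\varepsilon\sqrt K$. Choose $v_i\in\{\pm\sigma_i\}$ so that $\langle v,x''-x'\rangle=\|x''-x'\|_\sigma$. Put $\theta=v/(2\sqrt K)$ and
$$F_\pm(x,\xi)=f_\pm(x)+\xi\langle v,x\rangle,\qquad\xi\sim N(0,1).$$

The oracle returns $\nabla f(x)+(\xi\pm\frac1{2\sqrt K})v$. In both cases, the output is the same function of the method's internal randomness and of $K$ independent normal variables with mean $\pm1/(2\sqrt K)$ and variance one. The two output laws therefore have total variation distance at most $\Pr(|N(0,1)|\le1/2)<0.4$. If the two success sets are disjoint, the success probabilities sum to at most $1.4$, so one failure probability is at least $0.3$.

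For every $x\in\mathcal X$,
$$[f_+(x)-f_+(x')]+[f_-(x)-f_-(x'')]\ge-2\varepsilon+\langle\theta,x''-x'\rangle>4\varepsilon.$$
So no point is $2\varepsilon$-optimal for both objectives, which proves the first claim.

For the second claim take $v=\sigma$. Since $\partial_if_+-\partial_if_-=2\theta_i$, the sets $\{|\partial_if_+|<\theta_i\}$ and $\{|\partial_if_-|<\theta_i\}$ are disjoint. ∎

**Proof of Theorem 4.** Let $k=K+1$, $n=10^5k$ and $d=2n$. Let $P$ be an $n\times n$ matrix with independent $N(0,4/n)$ entries, and let $e\in\mathbb R^n$ be a unit vector. With $\rho(z)=\sqrt{1+\|z\|^2}-1$, define
$$f_1(x,y)=\rho(x-Py-e),\qquad f_2(x,y)=\rho(y-x),\qquad U=(\nabla_xf_1,\nabla_yf_2).$$
Both functions are convex, have bounded gradients, have minimum zero, and are at most one at the origin. If $\|P\|\le5$, both are $26$-smooth.

The oracle for $f_j$ returns $U+(\beta/q)(\nabla f_j-U)$, where $\beta$ is Bernoulli with mean $q=1/(10K)$. It is unbiased, has bounded noise, and is exact on the $j$-th block of coordinates. Its kurtosis is at most $1/q$. With probability at least $0.9$, all $K$ Bernoulli variables vanish and the method sees only $U$.

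Run the method on $U$, and call its output $(\hat x,\hat y)$. Each answer is determined by the query and one product $Py$. Apply Gram–Schmidt to the queried vectors $y$ and then to $\hat y$, adding a new direction whenever a vector is already in the span. This gives orthonormal vectors $v_1,\dots,v_k$, each determined by the earlier products and the method's randomness. By rotation invariance, $Pv_1,\dots,Pv_k$ are independent $N(0,4I/n)$ vectors.

The singular values of an $n\times k'$ standard Gaussian matrix with $k'\le n$ lie within $\sqrt{k'}+4$ of $\sqrt n$, except with probability $2e^{-8}$ [26, Corollary 5.35]. We apply this with $k'=k$ and with $k'=n$. By Markov's inequality, $\sum_t\langle e,Pv_t\rangle^2\le0.01$ except with probability $0.004$. Hence, with probability at least $0.99$,
$$\|P\|\le5,\qquad\|P\hat y\|\ge1.8\|\hat y\|,\qquad|\langle e,P\hat y\rangle|\le0.1\|\hat y\|.$$
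On this event,
$$\|P\hat y+e\|^2\ge3.24\|\hat y\|^2-0.2\|\hat y\|+1\ge(\|\hat y\|+\tfrac12)^2.$$
The triangle inequality then gives $\|\hat x-P\hat y-e\|+\|\hat y-\hat x\|\ge\frac12$. One of these two norms is at least $1/4$, so the corresponding block of $U(\hat x,\hat y)$ has norm at least $1/5$.

For some fixed $j$ and some fixed $P$ with $\|P\|\le5$, this happens for block $j$ with probability at least $0.495$. That block of $U$ equals the same block of $\nabla f_j$. With the actual oracle for $f_j$, the probability is at least $0.9\cdot0.495>0.4$. ∎

### Proof of Corollaries

**Proof of Corollary 1.** If $f(x)-f^*=t>\varepsilon$, convexity places $x^*+(\varepsilon/t)(x-x^*)$ in $S_\varepsilon$. Hence every $x\in\mathcal X$ satisfies
$$\|x-x^*\|_\sigma\le\frac{D_\sigma(\varepsilon)}\varepsilon\max\{f(x)-f^*,\varepsilon\}.\tag{10}$$
For $x\in S$ it follows that
$$2\psi(x-x^*)\le\Big(\frac{2Q(\varepsilon)}{A_N}+\frac{4224\,\ell\,D_\sigma(\varepsilon)}{\varepsilon\sqrt{\kappa N}}\Big)\max\{f(x)-f^*,\varepsilon\}.$$
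Since $N\ge K/(2048\kappa\ell^2)$, the bracket is at most one when $C$ is large enough. Then $\omega_*\le\varepsilon$, and Theorem 2(i) applies. ∎

**Proof of Corollary 2.** The assumptions give
$$\omega_*\le\sum_i\ \sup_{0\le t\le R_i}\Big[\Big(2\mu-\frac{\nu_i}4\Big)t^2+\Big(2\lambda_it-\frac{\nu_i}4t^2\Big)\Big].$$
The first term in the bracket is nonpositive if $\nu_i\ge8\mu$, and at most $2\mu R_i^2$ otherwise. The second is at most $\min\{4\lambda_i^2/\nu_i,\,2\lambda_iR_i\}$. Substituting the values of $\mu$ and $\lambda_i$ in Theorem 2(i) completes the proof. ∎
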